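\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\top}}

\title{\bf A Short Proof of Selection Consistency and Asymptotic Normality in Individualized Dynamic Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualized dynamic mediation analysis lets mediation effects vary over individuals and time through a few latent factors. The main theorem of Zhang, Yuan, Zhang, Zhu and Qu states that a local minimizer of their constrained least squares problem discards the inactive mediators and has jointly normal errors on the active ones. We give a short proof of this statement. We normalize the estimated loadings to be the projection of the true loadings onto the fitted space. The result then follows from two normal equations, moment bounds and Lyapunov's theorem. The proof needs no initial estimator, sample splitting, leave-one-out analysis, singular vector perturbation bound or rotation matrix. We keep the three assumptions displayed with the original theorem. In place of its supplementary regularity conditions, which were not available to us, we state explicit moment and boundedness conditions. The same argument also applies to nuclear norm and SCAD relaxations.
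\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of an exposure into a direct part and parts carried by intermediate variables. In longitudinal studies these parts may differ between individuals and between visits. Zhang et al.\ \cite{source} describe this variation by making every coefficient of a linear structural equation model a linear function of a latent factor, which extends the subgroup model of \cite{xue}. Their main result \cite[Theorem 2]{source} gives selection consistency and joint asymptotic normality of the individual coefficients. A proof has to overcome two difficulties.

The first is \textit{entrywise inference for a low-rank matrix}. The estimated loadings depend on the same noise that drives the error in a given row. The assumptions and the rotation argument of \cite{source} follow Chernozhukov et al.\ \cite{chlz}, who start from a nuclear norm estimator and break this dependence by sample splitting. Choi et al.\ \cite{ckl} replace the splitting by a leave-one-out analysis. For principal components, Bai and Ng \cite{bn20,bn23} shortened the theory of \cite{bai03}. Theirs is the simplest earlier treatment that we know, and the closest to ours. It finds the limits of the sample eigenvalues and of a rotation matrix, and then shows that five rotation matrices are asymptotically equivalent.

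The second is \textit{the use of estimated factors in the outcome model}. Regressions on estimated factors are studied in \cite{bn06,bn23}. Here, however, the factors multiply the noisy mediators from which they are estimated. In the joint problem the outcome also feeds back into the factor estimates.

We handle both difficulties by choosing the factorization $\hat A=\hat PA$, where $\hat P$ projects onto the fitted loading space. This amounts to absorbing the rotation $H_{NT,4}$ of Bai and Ng into the estimator, and our equation \eqref{eq:neF} extends their identity for that rotation \cite[Section 4]{bn20}. We also borrow the use of the operator norm of the noise from \cite{bn23}, the basic inequality for rank-constrained least squares from work such as \cite{bsw}, and the use of an oracle fit as the local minimizer from \cite{fanli}.

The simplification has three parts. First, when this normalization is imposed at the outset, consistency of both factors and loadings is one application of Pythagoras' theorem. No eigenvalue, eigenvector or rotation has to be tracked. Second, the factor error is a linear function of the noise in the \emph{inactive} mediators, up to a matrix whose whole Frobenius norm tends to zero. This linear term is independent of the outcome regression, so one variance bound treats both sets of loadings. Third, the error of each pair of coefficients is a linear image of three uncorrelated sums. Joint normality follows even when the covariance matrix is badly conditioned, as it can be with one factor.

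Our comparison with \cite{source} has a limit. Its supplement was not available to us, and it contains the conditions E.1--E.3, the algorithm, the covariance formula and the original proof. We prove both conclusions of the theorem for the optimization problem named in it, under its displayed assumptions and with no extra condition on the relative growth of $n$, $T$ and $p$. Assumptions \ref{as:err} and \ref{as:bdd} below stand in for E.1--E.3, and we have not been able to check that they follow from those conditions. For the unconstrained SCAD relaxation, which we treat separately, our tuning condition has an additional factor $\sqrt{\log p}$.

Section \ref{sec:model} recalls the model and Section \ref{sec:est} defines the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} comments on them. The main proof is Section \ref{app:main} of the Supplementary Material below. Section \ref{app:relax} treats the relaxations and is not needed for the main theorem.

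\section{Methodology}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\psi_j(\cdot)$ for the $j$th largest singular value. The relation $x\lesssim y$ means $x=O(y)$, or $x=O_p(y)$ for random quantities, and $x\asymp y$ means $x\lesssim y\lesssim x$. For a symmetric matrix, $V\asymp yI$ means that all its eigenvalues are of order $y$. Limits are taken as $n,p\to\infty$, and $T$ may be fixed or may grow.

\subsection{Setup}

There are $n$ individuals, $T$ time points and $p$ mediators. Put $N=nT$ and index the observations by $j=(i,t)$. The exposure $X_j$, the mediators $M_j\in\RR^p$ and the outcome $Y_j$ satisfy
\begin{equation}\label{eq:model}
M_j=\alpha_jX_j+\delta_j,\qquad Y_j=\theta_jX_j+\beta_j\tp M_j+\varepsilon_j,
\end{equation}
where $\alpha_{jk}=a_k\tp f_j$, $\beta_{jk}=b_k\tp f_j$ and $\theta_j=c\tp f_j$ for a latent factor $f_j\in\RR^r$. Let $F,A,B,M,\Delta$ have rows $f_j\tp,a_k\tp,b_k\tp,M_j\tp,\delta_j\tp$, and put
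\[
\cA=FA\tp,\quad \cB=FB\tp,\quad \Theta=(Fc,\cB),\quad D_X=\operatorname{diag}(X_j),\quad H=D_XF .
\]
Thus $M=HA\tp+\Delta$. Given the singular value decomposition $\cA=UDV\tp$, we take $F=\sqrt N\,U$ and $A=VD/\sqrt N$. The invertible matrix that \cite{source} allows between the factors of the two equations is absorbed in $B$.

\subsection{Sparsity and Latent Dynamics}

At most $s_b$ rows of $B$ are nonzero. The active set is $\cS=\{k:a_k\ne0,\ b_k\ne0\}$, of size $s$, and $\hat\cS$ is defined in the same way from the estimates.

The time points of each individual are divided into segments on which the factor is constant. As in the theory of \cite[Section 4]{source}, the segments are known. We regard a segment $g$ as a set of rows and put
\[
w_g^2=\sum_{j\in g}X_j^2,\qquad \bar\delta_g=w_g^{-2}\sum_{j\in g}X_j\delta_j .
\]
A quantity indexed by $g$ may also be indexed by any $j\in g$.

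\section{Estimation}\label{sec:est}

For candidate values, marked by primes, let $\cL_M(\cA')=\|M-D_X\cA'\|_F^2$ and $\cL_Y(\Theta')=\sum_j(Y_j-\theta_j'X_j-M_j\tp\beta_j')^2$. With known segments, problem (12) of \cite{source} is
\begin{equation}\label{eq:opt}
\begin{gathered}
\min_{\Theta',\cA'}\ \cL_Y(\Theta')+\cL_M(\cA')\quad\text{subject to}\quad
\cA'=F'A'^{\top},\quad \Theta'=(F'c',F'B'^{\top}),\\
F'\in\RR^{N\times r}\text{ constant on segments},\qquad B'\text{ has at most $s_b$ nonzero rows}.
\end{gathered}
\end{equation}
Equivalently, $(\cA',\Theta')$ has rank at most $r$, its rows are constant on segments, and $\cB'$ has at most $s_b$ nonzero columns. The feasible set is therefore closed.

If $s_b=s$, let $K=\cS$. If $s_b>s$, form $K$ by adding to $\cS$ the $s_b-s$ largest indices outside it. In either case $|K|=s_b$, and each fixed $k\notin\cS$ is eventually outside $K$. The local minimizer that we exhibit is
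\begin{equation}\label{eq:oracle}
(\hat\Theta,\hat\cA)=\text{a minimizer of \eqref{eq:opt} among the points with $b_m'=0$ for all $m\notin K$}.
\end{equation}

For computation, \cite{source} proposes to work in stages and to relax the constraints. We consider the following version.
\begin{enumerate}
\item[(i)] Let $\tilde\cA$ minimize either $\cL_M$ under the rank and segment constraints, or $\cL_M+\lambda_r\|\cdot\|_*$ without constraints. Let the columns of $\tilde A$ be a basis of its row space. Minimize $\cL_M$ over segmentwise constant factors given $\tilde A$ to get $\hat F$, and then over loadings given $\hat F$ to get $\hat A$.
\item[(ii)] Given $\hat F$, estimate $(c,B)$ by least squares on $K$, or by a local minimizer of
\begin{equation}\label{eq:scad}
\frac1{2N}\cL_Y(\hat Fc',\hat FB'^{\top})+\sum_{m=1}^p\operatorname{pen}_{\lambda_b}\big(N^{-1/2}\|\hat Fb_m'\|\big).
\end{equation}
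\end{enumerate}
The SCAD penalty $\operatorname{pen}_\lambda(x)$ of \cite{fanli} equals $\lambda x$ on $[0,\lambda]$ and is constant beyond a fixed multiple of $\lambda$. The products $\hat F\hat A\tp$ and $\hat F\hat B\tp$ do not depend on the basis chosen in (i).

\section{Theoretical Properties}\label{sec:theory}

The first three assumptions are Assumptions 2--4 of \cite{source}.

\begin{assumption}[Spiked singular values]\label{as:spike}
The matrix $\cA$ has rank $r$, and $\psi=\psi_r(\cA)$ satisfies $\psi_1(\cA)=O(\psi)$ and $(N+p)^{3/4}=o(\psi)$.
\end{assumption}

\begin{assumption}[Incoherence]\label{as:inc}
The rows of $U$ and $V$ satisfy $\E\max_j\|u_j\|^2=O(r/N)$ and $\E\max_m\|v_m\|^2=O(r/p)$.
\end{assumption}

\begin{assumption}[Restricted strong convexity]\label{as:rsc}
Let $\mathcal P(Z)=UU\tp ZVV\tp$. For each $a>0$ there is $\kappa_a>0$ such that $\|D_XZ\|_F^2\ge\kappa_a\|Z\|_F^2$ whenever $\|\mathcal P(Z)\|_*\le a\|Z-\mathcal P(Z)\|_*$.
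\end{assumption}

Take for $Z$ a matrix with a single nonzero row, orthogonal to the columns of $V$. Then $\mathcal P(Z)=0$, so Assumption \ref{as:rsc} gives $\min_jX_j^2\ge\kappa_1$. We use it in no other way.

In the remaining assumptions $C$ is a constant. Expectations and independence are from now on conditional on the exposures, the coefficients and the segments.

\begin{assumption}[Errors]\label{as:err}
The $n(p+1)$ series $(\delta_{itm})_{t\le T}$ and $(\varepsilon_{it})_{t\le T}$ are independent and centered. Each such series $z$ satisfies, for all unit vectors $v$ and all $t$,
\[
\E(v\tp z)^2\ge C^{-1},\qquad \E(v\tp z)^4\le C,\qquad \sum_{t'}|\E z_tz_{t'}|\le C .
\]
Moreover $\E\|\Delta\|\le C\sqrt{N+p}$.
\end{assumption}

Independence across mediators and between the two equations corresponds to Assumption 1 of \cite{source}. Serial dependence and unequal variances are allowed. By \cite{latala}, an $N\times p$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt{N+p})$. The last condition is thus automatic if the errors are independent over time. It is also automatic if $T$ is bounded, by treating each time point separately.

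\begin{assumption}[Boundedness and nondegeneracy]\label{as:bdd}
The numbers $r$, $s_b$, $|X_j|$, $|\alpha_{jm}|$, $|\beta_{jm}|$ and $|\theta_j|$ are at most $C$. At the row where inference is made, $\|f_{it}\|\ge C^{-1}$.
\end{assumption}

Some nondegeneracy is needed, since the covariance matrix below is singular when $r=1$ and $f_{it}=0$. We first recover the rate in \cite[Theorem 1]{source}.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:spike}--\ref{as:bdd}, for fixed $i,t,k$ and the segment $g$ containing $(i,t)$,
\[
|\hat\alpha_{itk}-\alpha_{itk}|=O_p\big(N^{-1/2}+(p|g|)^{-1/2}\big).
\]
\end{theorem}

To describe the limit law, let $\xi_j=(X_j,(M_{jm})_{m\in K})\tp$ and $\omega_j=\xi_j\otimes f_j$. Let $\Gamma$ have columns $c$ and $(b_m)_{m\in K}$, and put $\gamma=\operatorname{vec}\Gamma$. If $m\notin K$ and $b_m\ne0$, then $a_m=0$ and $M_{jm}=\delta_{jm}$. Hence
\begin{equation}\label{eq:Y}
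Y_j=f_j\tp\Gamma\xi_j+e_j=\omega_j\tp\gamma+e_j,\qquad e_j=\varepsilon_j+\sum_{m\notin K}\beta_{jm}\delta_{jm}.
\end{equation}
When $s_b=s$ we simply have $e=\varepsilon$. Let $\Omega$ have rows $\omega_j\tp$ and put $Q=\E\,\Omega\tp\Omega$. For the mediator $k$ of interest define
\begin{equation}\label{eq:three}
\ell_g=(A\tp A)^{-1}\!\!\sum_{m\notin K\cup\{k\}}\!\!a_m\bar\delta_{gm},\qquad
\zeta_a=(H\tp H)^{-1}H\tp\delta_{\cdot k},\qquad
\zeta_b=[Q^{-1}\Omega\tp e]_k .
\end{equation}
Here $\delta_{\cdot k}$ is column $k$ of $\Delta$ and, for $k\in K$, $[\,\cdot\,]_k$ is the block belonging to $b_k$. To first order, these are the least squares errors of $f_g$ with known loadings, and of $a_k$ and $b_k$ with known factors. Let $V_f,V_a,V_b$ be their covariance matrices, and put
\begin{equation}\label{eq:Sigma}
\Sigma_{\alpha\beta}=
\begin{pmatrix}\sigma_\alpha^2&\rho_{\alpha\beta}\\ \rho_{\alpha\beta}&\sigma_\beta^2\end{pmatrix}=
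\begin{pmatrix}
a_k\tp V_fa_k+f_g\tp V_af_g& a_k\tp V_fb_k\\
a_k\tp V_fb_k& b_k\tp V_fb_k+f_g\tp V_bf_g
\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:spike}--\ref{as:bdd}, with probability tending to one the estimator \eqref{eq:oracle} exists and is a local minimizer of \eqref{eq:opt}. For fixed $i,t,k$, with $(i,t)\in g$, it has the following properties.

\noindent(1) If $k\notin\cS$, then $P(\hat\alpha_{itk}\hat\beta_{itk}=0)\to1$. When $s_b=s$, also $P(\hat\cS=\cS)\to1$.

\noindent(2) If $k\in\cS$, then
\[
\Sigma_{\alpha\beta}^{-1/2}\begin{pmatrix}\hat\alpha_{itk}-\alpha_{itk}\\ \hat\beta_{itk}-\beta_{itk}\end{pmatrix}\xrightarrow{d}\mathcal N(0,I_2).
\]
\end{theorem}

The parameters $\lambda_r$ and $\lambda_b$ do not appear in \eqref{eq:opt}, so the conditions that \cite{source} places on them are not needed here. Nor do we need a lower bound on the nonzero $\|b_k\|$.

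\begin{corollary}\label{cor:prod}
In part (2), suppose that $h=(\beta_{itk},\alpha_{itk})\tp$ is bounded away from zero, and let $\sigma_{\alpha\beta}^2=h\tp\Sigma_{\alpha\beta}h$. Then $(\hat\alpha_{itk}\hat\beta_{itk}-\alpha_{itk}\beta_{itk})/\sigma_{\alpha\beta}\xrightarrow{d}\mathcal N(0,1)$.
\end{corollary}

The tuning parameters enter through the staged procedure, which has the same limit law.

\begin{proposition}\label{prop:stage}
Let Assumptions \ref{as:spike}--\ref{as:bdd} hold. If step (i) uses the nuclear norm, let $\lambda_r\asymp\sqrt{N+p}$ be large enough that $P(\lambda_r>C_X\|\Delta\|)\to1$, where $C_X=2\max_jX_j^2/\min_j|X_j|$. Then the staged estimator with least squares on $K$ satisfies Theorem \ref{thm:rate}, parts (1) and (2) of Theorem \ref{thm:main}, and Corollary \ref{cor:prod}.
\end{proposition}

\begin{proposition}\label{prop:scad}
Suppose in addition that $s_b=s$, that each error series satisfies $\E\exp(v\tp z)\le\exp(C\|v\|^2)$ for all $v$, and that
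\[
\lambda_b=o\big(\min_{k\in\cS}\|b_k\|\big),\qquad \lambda_b\sqrt{N/\log p}\to\infty .
\]
Then, with probability tending to one, the estimator of $(c,B)$ in Proposition \ref{prop:stage} is a local minimizer of \eqref{eq:scad}.
\end{proposition}

\section{Discussion}\label{sec:disc}

We close with two comments. The first concerns why the proof is short. The exposure multiplies a whole row of $\cA$, so the normal equations of all segments share the Gram matrix $\hat A\tp\hat A$. One normalization then removes the rotation from all of them at once. What remains is of second order in $\eta=\sqrt{N+p}/\psi$, and the exponent $3/4$ in Assumption \ref{as:spike} says exactly that $\eta^2\sqrt{N+p}\to0$. The machinery of \cite{chlz,ckl} is built for regressors that vary within a row, where the Gram matrices differ.

The second concerns the relaxed criterion \eqref{eq:scad}. Remark \ref{rem:log} shows that Proposition \ref{prop:scad} becomes false if its lower bound on $\lambda_b$ is weakened to $\sqrt N\lambda_b\to\infty$. We do not know whether some other local minimizer of \eqref{eq:scad} satisfies (1) and (2) under that weaker condition. This question does not affect Theorem \ref{thm:main}. As in \cite{source}, unknown segments are left aside.

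\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Preliminaries}

By Markov's inequality, the bounds of Assumption \ref{as:inc} hold without the expectations, with a large constant, outside an event of arbitrarily small probability. It therefore suffices to treat an arbitrary deterministic sequence of designs satisfying these bounds. Passing to subsequences, we take $r$ and $s_b$ fixed.

Put $\tau=\sqrt N/\psi$ and $\eta=\sqrt{N+p}/\psi$. Then
\begin{equation}\label{eq:rates}
\tau\le\eta,\qquad \tau\sqrt{N+p}=\eta\sqrt N,\qquad \eta^2\sqrt{N+p}\to0 .
\end{equation}
Since $F\tp F=NI$, the assumptions give $|X_j|\asymp1$, $w_g^2\asymp|g|$, $H\tp H\asymp NI$ and
\begin{equation}\label{eq:sizes}
A\tp A\asymp\tau^{-2}I,\qquad \|f_j\|+\|a_m\|+\|\Gamma\|\lesssim1,\qquad \tau\|a_m\|\lesssim p^{-1/2}.
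\end{equation}

The families $(\xi_j)$, $(e_j)$ and $(\ell_j)$ are mutually independent. Indeed, they involve, respectively, the noise columns in $K$, the vector $\varepsilon$ and columns outside $K$ with $a_m=0$, and columns outside $K$ with $a_m\ne0$. The series $(e_{it})_{t\le T}$ are independent over $i$ and inherit the first two moment bounds of Assumption \ref{as:err}. Also
\begin{equation}\label{eq:mom}
\E\|\ell_g\|^2\lesssim\tau^2/w_g^2,\qquad \E\|\xi_j\|^4\lesssim1,\qquad \max_j\|\xi_j\|^2\le\Big(\sum_j\|\xi_j\|^4\Big)^{1/2}\lesssim\sqrt N .
\end{equation}
For $v=(v_0,v_K)$ we have $\E(v\tp\xi_j)^2\asymp(v_0+v_K\tp\alpha_{jK})^2+\|v_K\|^2\asymp\|v\|^2$. Moreover, $\Omega\tp\Omega$ is a sum of $n$ independent matrices with second moments $O(T^2)$. Thus
\begin{equation}\label{eq:Q}
Q=\sum_j\E(\xi_j\xi_j\tp)\otimes f_jf_j\tp\asymp NI,\qquad \Omega\tp\Omega=Q+o_p(N).
\end{equation}
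A hat or a prime on $H$, $\Omega$ or $\omega_j$ means that $F$ is replaced by $\hat F$ or $F'$.

\subsection{Normalization and Normal Equations}

\begin{lemma}\label{lem:norm}
With probability tending to one, the estimator \eqref{eq:oracle} exists and has a factorization with $\hat A=\hat PA$, where $\hat P$ is the orthogonal projection onto the row space of $\hat\cA$. In this factorization,
\[
\|\hat A-A\|_F\lesssim\eta/\tau,\qquad \|\hat F-F\|_F\lesssim\eta\sqrt N,\qquad \hat\Omega\tp\hat\Omega=Q+o_p(N),\qquad \|\hat\Gamma\|\lesssim1 .
\]
\end{lemma}

\begin{proof}
Consider the candidates in \eqref{eq:oracle} whose loss is at most $\|\Delta\|_F^2+\|e\|^2$, the loss of $(F,A,\Gamma)$. The following bounds are uniform over this nonempty closed set. The matrix $Z=D_X(\cA'-\cA)$ has rank at most $2r$, and $\cL_M(\cA')=\|\Delta-Z\|_F^2$. Hence
\[
\|Z\|_F^2\le2\langle\Delta,Z\rangle+\|e\|^2\le2\sqrt{2r}\,\|\Delta\|\,\|Z\|_F+\|e\|^2,
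\]
which gives $\|\cA'-\cA\|_F\lesssim\sqrt{N+p}$. Let $P'$ project onto the row space of $\cA'$ and put $A'=P'A$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\|\cA'-\cA\|_F^2=\|\cA'-FA'^{\top}\|_F^2+N\|A'-A\|_F^2 .
\end{equation}
So $\|A'-A\|_F\lesssim\eta/\tau$, and $A'$ has $r$ singular values of order $1/\tau$. Its columns therefore span the row space of $\cA'$. We can then write $\cA'=F'A'^{\top}$ with $F'$ constant on segments, and the columns of $\Theta'$ lie in the span of $F'$. The first term in \eqref{eq:pyth} gives $\|F'-F\|_F\lesssim\tau\sqrt{N+p}=\eta\sqrt N$.

By \eqref{eq:mom}, $\|\Omega'-\Omega\|_F\lesssim N^{1/4}\eta\sqrt N=o(\sqrt N)$, so $\Omega'^{\top}\Omega'=Q+o_p(N)$. The bound on the loss now bounds $\gamma'$. The set is thus compact, and a minimizer exists. At a minimizer $\hat\gamma$ is the least squares coefficient of $Y$ on $\hat\Omega$, so $\|\hat\Omega\hat\gamma\|\le\|Y\|\lesssim\sqrt N$ and $\|\hat\gamma\|\lesssim1$.
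\end{proof}

Write $d_j=\hat f_j-f_j$, and denote the outcome residual by
\begin{equation}\label{eq:res}
\hat e_j=Y_j-\hat f_j\tp\hat\Gamma\xi_j=e_j-f_j\tp(\hat\Gamma-\Gamma)\xi_j-d_j\tp\hat\Gamma\xi_j .
\end{equation}
The normal equation for $f_g$ is $\hat A\tp(Af_g+\bar\delta_g-\hat A\hat f_g)+\nu_g=0$, where $\nu_g=w_g^{-2}\sum_{j\in g}\hat e_j\hat\Gamma\xi_j$. Our normalization gives $\hat A\tp A=\hat A\tp\hat A$, so
\begin{equation}\label{eq:neF}
d_g=(\hat A\tp\hat A)^{-1}(\hat A\tp\bar\delta_g+\nu_g).
\end{equation}
The normal equation for $A$ is $\hat H\tp M=\hat H\tp\hat H\hat A\tp$. It implies $\hat H\tp M(I-\hat P)=0$, that is,
\begin{equation}\label{eq:neA}
\hat H\tp H(\hat A-A)\tp=\hat H\tp\Delta(I-\hat P).
\end{equation}

\subsection{Linear Expansions}

\begin{lemma}\label{lem:all}
The $N\times r$ matrix $R$ with rows $R_j\tp=(d_j-\ell_j)\tp$ satisfies $\|R\|_F=o_p(1)$.
\end{lemma}

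\begin{proof}
The matrix with rows $\bar\delta_j\tp$ is $J\Delta$, where $J$ is block diagonal with entries $X_{j'}/w_g^2$ for $j,j'\in g$. Its norm is $\|J\|=\max_g\sqrt{|g|}/w_g\lesssim1$. Let $\hat W=\hat A(\hat A\tp\hat A)^{-1}$, and let $W$ be $A(A\tp A)^{-1}$ with the rows in $K\cup\{k\}$ set to zero. The $\ell_j\tp$ are the rows of $J\Delta W$.

The matrices $\tau\hat A$ and $\tau A$ have singular values of order one and differ by $O_p(\eta)$, and the deleted rows have norm $O(\tau^2)$. Hence $\|\hat W-W\|_F\lesssim\tau\eta$. Equation \eqref{eq:neF} and the Cauchy--Schwarz inequality within each segment give
\[
\|R\|_F\lesssim\|\Delta\|\,\tau\eta+\tau^2\Big(\sum_j\|\nu_j\|^2\Big)^{1/2}
\lesssim\eta^2\sqrt N+\tau^2\Big(\sum_j\hat e_j^2\|\xi_j\|^2\Big)^{1/2}.
\]
By \eqref{eq:res}, uniformly in $j$,
\[
|\hat e_j|\,\|\xi_j\|\lesssim|e_j|\,\|\xi_j\|+\|\xi_j\|^2(1+\|\ell_j\|)+\|\xi_j\|^2\|R_j\| .
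\]
The first two terms have bounded second moments, and $\max_j\|\xi_j\|^2\lesssim\sqrt N$. Therefore $\|R\|_F\lesssim\eta^2\sqrt N(1+\|R\|_F)$. Since $\eta^2\sqrt N\to0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:reg}
We have $\hat\gamma-\gamma=Q^{-1}\Omega\tp e+o_p(N^{-1/2})$ and $\hat a_k-a_k=\zeta_a+o_p(N^{-1/2})$. Both errors are $O_p(N^{-1/2})$.
\end{lemma}

\begin{proof}
Least squares gives $\hat\Omega\tp\hat\Omega(\hat\gamma-\gamma)=\sum_j\xi_j\otimes\hat f_j(e_j-d_j\tp\Gamma\xi_j)$. With $\Phi_j=e_jI-f_j\xi_j\tp\Gamma\tp$,
\begin{equation}\label{eq:score}
\hat f_j(e_j-d_j\tp\Gamma\xi_j)=f_je_j+\Phi_j\ell_j+\Phi_jR_j-d_jd_j\tp\Gamma\xi_j .
\end{equation}
The first term contributes $\Omega\tp e=O_p(\sqrt N)$. We show that each of the others contributes $o_p(\sqrt N)$. The matrices $\xi_j\otimes\Phi_j$ have bounded second moments and are independent of $(\ell_j)$. For any fixed $N\times r$ matrix $Z$ with rows $Z_j\tp$,
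\begin{equation}\label{eq:var}
\E\Big(\sum_jZ_j\tp\ell_j\Big)^2=\E\langle J\tp ZW\tp,\Delta\rangle^2\lesssim\tau^2\|Z\|_F^2 .
\end{equation}
Conditioning on $(\xi_j,e_j)_j$, we see that the second term contributes $O_p(\tau\sqrt N)$. By Cauchy--Schwarz, the third contributes $O_p(\sqrt N\|R\|_F)$. The contribution of the fourth is at most a constant times
\begin{equation}\label{eq:quad}
\sum_j\|\xi_j\|^2\|d_j\|^2\le2\sum_j\|\xi_j\|^2\|\ell_j\|^2+2\max_j\|\xi_j\|^2\|R\|_F^2\lesssim N\tau^2+\sqrt N\|R\|_F^2 .
\end{equation}
All three are $o_p(\sqrt N)$ by \eqref{eq:rates} and Lemma \ref{lem:all}. Since $\hat\Omega\tp\hat\Omega=Q+o_p(N)$, the first expansion follows.

The equation $M_{jk}=f_j\tp a_kX_j+\delta_{jk}$ has the form \eqref{eq:Y}, with $(X_j,a_k,\delta_{jk})$ in place of $(\xi_j,\Gamma,e_j)$. Its error is independent of $(\ell_j)$, $\hat a_k$ is its least squares coefficient given $\hat F$, and $\hat H\tp\hat H=H\tp H+o_p(N)$. The same computation gives the second expansion.
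\end{proof}

\begin{lemma}\label{lem:row}
For a fixed segment $g$, we have $d_g=\ell_g+o_p(\tau/w_g+N^{-1/2})$.
\end{lemma}

\begin{proof}
Put $w=w_g$ and $z=w\bar\delta_g$. The coordinates of $z$ are independent and centered, with bounded fourth moments. Thus
\[
\|z\|\lesssim\sqrt p,\qquad \|A\tp z\|\lesssim1/\tau,\qquad \|\hat Pz\|\lesssim\tau\|\hat A\tp z\|\lesssim1+\eta\sqrt p .
\]
The vector $H\tp\Delta z=\sum_mz_mH\tp\delta_{\cdot m}$ is a sum of $p$ independent terms. Each has mean $O(|g|/w)=O(w)$, because the serial covariances are summable. Each has second moment $O(N)$ by Cauchy--Schwarz, because $\E\|H\tp\delta_{\cdot m}\|^4\lesssim N^2$. Hence $\|H\tp\Delta z\|\lesssim pw+\sqrt{Np}$.

Now apply \eqref{eq:neA} to $z$. Since $\hat H\tp H=H\tp H+o_p(N)$, Lemma \ref{lem:norm} and \eqref{eq:rates} give
\begin{align*}
\tau\|(\hat A-A)\tp z\|
&\lesssim\frac\tau N\Big(\|H\tp\Delta z\|+\|\hat H-H\|\,\|\Delta\|\,\|z\|+\|\hat H\|\,\|\Delta\|\,\|\hat Pz\|\Big)\\
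&\lesssim\tau pw/N+\eta+\eta^2\sqrt p=\tau pw/N+o(1).
\end{align*}
To pass from $\hat W\tp z$ to $W\tp z$, we replace $\hat A\tp z$ by $A\tp z$, replace $(\hat A\tp\hat A)^{-1}$ by $(A\tp A)^{-1}$, and delete the terms in $K\cup\{k\}$. The last two steps cost $O_p(\tau\eta)$ and $O_p(\tau^2)$. Dividing by $w$, we obtain
\[
\hat W\tp\bar\delta_g-\ell_g=o_p(\tau/w)+O_p(\tau^2p/N),\qquad\text{where }\tau^2p/N\le\eta^2=o(N^{-1/2}).
\]
Finally, $\sum_{j\in g}e_j\xi_j=O_p(w)$ and $\sum_{j\in g}\|\xi_j\|^2\lesssim w^2$, while Lemma \ref{lem:reg} gives $\|\hat\Gamma-\Gamma\|\lesssim N^{-1/2}\lesssim1/w$. By \eqref{eq:res}, $\|\nu_g\|\lesssim1/w+\|d_g\|\lesssim1/w+\|d_g-\ell_g\|$. This term enters \eqref{eq:neF} with a factor $O_p(\tau^2)$, so it is absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We have $\hat\alpha_{itk}-\alpha_{itk}=a_k\tp d_g+\hat f_g\tp(\hat a_k-a_k)$. By Lemmas \ref{lem:reg} and \ref{lem:row}, this is $O_p(\tau\|a_k\|/w_g+N^{-1/2})$. Now use $\tau\|a_k\|\lesssim p^{-1/2}$ and $w_g^2\asymp|g|$. \qed

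\subsection{Proof of Theorem \ref{thm:main}}

Let $k\in K$. The vectors in \eqref{eq:three} are centered and uncorrelated, since $\ell_g$ is independent of the other two and $e$ is centered and independent of $(\xi_j)$. Deleting the rows in $K$ changes $A\tp A$ by $O(1)$. Hence \eqref{eq:sizes}, \eqref{eq:Q} and Assumption \ref{as:err} give
\[
V_f\asymp(\tau/w_g)^2I,\qquad V_a\asymp N^{-1}I,\qquad V_b\asymp N^{-1}I .
\]
Stack $V_f^{-1/2}\ell_g$, $V_a^{-1/2}\zeta_a$ and $V_b^{-1/2}\zeta_b$ into a vector $\zeta$, which has covariance $I_{3r}$. It is a sum of independent centered terms: one for each $m\notin K$ in the first block, and one for each individual in the other two. The former have fourth moments $O(\tau^4\|a_m\|^4)=O(p^{-2})$, and the latter $O(T^2/N^2)=O(n^{-2})$. These sum to $O(1/p+1/n)$, so Lyapunov's theorem gives
\begin{equation}\label{eq:clt}
\zeta\xrightarrow{d}\mathcal N(0,I_{3r}).
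\end{equation}

\textit{Local minimality and part (1).} By Lemma \ref{lem:reg} and \eqref{eq:clt}, $V_b^{-1/2}(\hat b_k-b_k)$ has a continuous limit law. The probability that it equals any prescribed sequence of points tends to zero, so $P(\hat b_k=0)\to0$. Likewise $P(\hat a_k=0)\to0$. Thus, with probability tending to one, all $s_b$ columns of $\hat\cB$ indexed by $K$ are nonzero. They remain nonzero at every nearby feasible point of \eqref{eq:opt}, whose other columns must then vanish. Such a point competes in \eqref{eq:oracle} and cannot have smaller loss. This proves local minimality. Part (1) follows because $\hat b_m=0$ for $m\notin K$.

\textit{Part (2).} Write $\Sigma=\Sigma_{\alpha\beta}$ and $G=(a_k,b_k)\tp\in\RR^{2\times r}$. By Lemma \ref{lem:reg} and $d_g=o_p(1)$,
\[
\begin{pmatrix}\hat\alpha_{itk}-\alpha_{itk}\\ \hat\beta_{itk}-\beta_{itk}\end{pmatrix}
=\left\{G\ell_g+\begin{pmatrix}f_g\tp\zeta_a\\ f_g\tp\zeta_b\end{pmatrix}\right\}+G(d_g-\ell_g)+o_p(N^{-1/2}).
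\]
By \eqref{eq:Sigma}, $\Sigma$ dominates both $GV_fG\tp$ and a constant multiple of $N^{-1}I_2$. Therefore $\|\Sigma^{-1/2}\|\lesssim\sqrt N$ and $\|\Sigma^{-1/2}G\|\lesssim\min(w_g/\tau,\sqrt N)$. By Lemma \ref{lem:row}, the last two terms are $o_p(1)$ after multiplication by $\Sigma^{-1/2}$.

The term in braces has covariance $\Sigma$. After the same multiplication it equals $\Pi\zeta$ for a deterministic $2\times3r$ matrix $\Pi$ with $\Pi\Pi\tp=I_2$. Such matrices form a compact set. Along any subsequence on which $\Pi$ converges, \eqref{eq:clt} gives the limit $\mathcal N(0,I_2)$, which proves (2). \qed

\subsection{Proof of Corollary \ref{cor:prod}}

The error of the product is $h\tp(\hat\alpha_{itk}-\alpha_{itk},\hat\beta_{itk}-\beta_{itk})\tp$ plus the product of the two errors. The latter is $O_p(\tau^2+1/N)=o_p(N^{-1/2})$, while $\sigma_{\alpha\beta}\gtrsim N^{-1/2}$. Apply part (2) along the unit vector $\Sigma^{1/2}h/\sigma_{\alpha\beta}$. \qed

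\section{Proofs for the Relaxed Procedure}\label{app:relax}

\subsection{Proof of Proposition \ref{prop:stage}}

Let $\tilde P$ project onto the row space of $\tilde\cA$. We claim that, with probability tending to one,
\begin{equation}\label{eq:pilot}
\operatorname{rank}\tilde\cA\le r,\qquad \|\tilde\cA-\cA\|_F\lesssim\sqrt{N+p},\qquad \tilde\cA\tp D_XM(I-\tilde P)=0 .
\end{equation}
For the constrained minimizer, this follows from the first display in the proof of Lemma \ref{lem:norm}, without $\|e\|^2$, and from the normal equation for the loadings.

For the nuclear norm minimizer, let $\tilde U\tilde D\tilde V\tp$ be its compact singular value decomposition. Every subgradient $Z$ of $\|\cdot\|_*$ at this point satisfies $\|Z\|\le1$ and $\tilde U\tp Z=\tilde V\tp$ \cite{watson}. Optimality means that $D_XM=D_X^2\tilde\cA+\lambda_rZ/2$ for one such $Z$. With $\Lambda=\tilde U\tp D_X^2\tilde U$, this gives
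\[
D_X^2(\tilde\cA-\cA)=D_X\Delta-\tfrac12\lambda_rZ,\qquad
\tilde U\tp D_XM=\big(\Lambda\tilde D+\tfrac12\lambda_rI\big)\tilde V\tp .
\]
The first identity yields $\|\tilde\cA-\cA\|\lesssim\sqrt{N+p}$, and the second yields the last claim in \eqref{eq:pilot}. Next,
\[
\Lambda\tilde D+\tfrac12\lambda_rI=\Lambda^{1/2}\big(\Lambda^{1/2}\tilde D\Lambda^{1/2}+\tfrac12\lambda_rI\big)\Lambda^{-1/2}
\]
has all its singular values at least $\lambda_r\min_j|X_j|/(2\max_j|X_j|)$. On the other hand, $\tilde U\tp D_XM$ is within $\max_j|X_j|\,\|\Delta\|$, in operator norm, of a matrix of rank at most $r$. So $\operatorname{rank}\tilde\cA\le r$ when $\lambda_r>C_X\|\Delta\|$. The operator norm bound then gives the Frobenius bound, and \eqref{eq:pilot} is proved.

By \eqref{eq:pyth} we may choose the basis $\tilde A=\tilde PA$ and write $\tilde\cA=\tilde F\tilde A\tp$, where $\tilde A$ and $\tilde F$ obey the first two bounds of Lemma \ref{lem:norm}. By \eqref{eq:pilot}, equation \eqref{eq:neA} holds for $\tilde A$, $\tilde P$ and $\tilde H=D_X\tilde F$. The definition of $\hat F$ gives \eqref{eq:neF} with $\tilde A$ in place of $\hat A$ and with $\nu_g=0$. In particular $\|\hat F-F\|_F\lesssim\tau\|\Delta\|\lesssim\eta\sqrt N$, so again $\hat\Omega\tp\hat\Omega=Q+o_p(N)$.

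The proofs of Lemmas \ref{lem:all} and \ref{lem:row} now apply with $(\tilde A,\tilde P,\tilde H,0)$ in place of $(\hat A,\hat P,\hat H,\nu_g)$. Lemma \ref{lem:reg} applies unchanged, since $\hat A$ and $\hat\Gamma$ are least squares coefficients given $\hat F$. The stated conclusions were deduced from these three lemmas. \qed

\subsection{Proof of Proposition \ref{prop:scad}}

Here $K=\cS$ and $e=\varepsilon$, and we take $k\in K$ in \eqref{eq:three}. We have $\hat F\tp\hat F/N=I+o_p(1)$, and Lemma \ref{lem:reg} gives $\min_{m\in K}\|\hat b_m\|/\lambda_b\to\infty$ in probability. Near the fit, the penalty is therefore constant on the blocks in $K$ and is $\lambda_b$ times a norm on each other block. So \eqref{eq:scad} is convex there. By its subgradient condition, it suffices to show that the scores $S_m=\sum_j\hat f_j\hat e_jM_{jm}$ satisfy $\max_{m\notin K}\|S_m\|\lesssim\sqrt{N\log p}$, which is $o(N\lambda_b)$.

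Put $y_j=f_je_j+\Phi_j\ell_j$, and define $y_j^{(m)}$ in the same way after deleting the $m$th term of $\ell_j$. The vector $\hat f_j\hat e_j$ equals \eqref{eq:score} minus $\hat f_j\hat\omega_j\tp(\hat\gamma-\gamma)$. Lemmas \ref{lem:all} and \ref{lem:reg}, the bound \eqref{eq:quad} and $\|\xi_j\|\ge|X_j|\gtrsim1$ give
\[
\sum_j\|\hat f_j\hat e_j-y_j\|\lesssim\sqrt N .
\]
By Cauchy--Schwarz and \eqref{eq:rates},
\[
\max_m\sum_j\|y_j-y_j^{(m)}\|\lesssim\sqrt N\,\tau^2\|J\Delta\|=o_p(\sqrt N).
\]
Also $\sum_jy_jX_jf_j\tp=O_p(\sqrt N)$, using \eqref{eq:var}. Substituting $M_{jm}=X_jf_j\tp a_m+\delta_{jm}$, we obtain
\begin{equation}\label{eq:Sm}
\max_{m\notin K}\Big\|S_m-\sum_jy_j^{(m)}\delta_{jm}\Big\|\lesssim\sqrt N\Big(1+\max_{j,m}|\delta_{jm}|\Big).
\end{equation}
Since $N^{3/4}\lesssim\psi\lesssim\sqrt{Np}$, we have $\log N\lesssim\log p$, and hence $\max_{j,m}|\delta_{jm}|\lesssim\sqrt{\log p}$. The weights $y_j^{(m)}$ are independent of column $m$ of $\Delta$, and $\max_m\sum_j\|y_j^{(m)}\|^2\lesssim N$. A conditional sub-Gaussian tail bound for each $m$ and a union bound give $\max_{m\notin K}\|\sum_jy_j^{(m)}\delta_{jm}\|\lesssim\sqrt{N\log p}$. \qed

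\begin{remark}\label{rem:log}
Let all errors be independent and uniform, with mean zero and variance one. The right side of \eqref{eq:Sm} is then $O(\sqrt N)$. For any fixed number of indices $m\notin K$, the vectors
\[
N^{-1/2}\sum_jy_j^{(m)}\delta_{jm}=N^{-1/2}\sum_jf_j\varepsilon_j\delta_{jm}+O_p(\tau)
\]
converge jointly to independent standard normal vectors. Hence $\max_{m\notin K}\|S_m\|/\sqrt N\to\infty$ in probability. If $\sqrt N\lambda_b\to\infty$ slowly enough, the least squares fit on $\cS$ violates the subgradient condition with probability tending to one, and so is not a local minimizer of \eqref{eq:scad}.
\end{remark}

\end{document}
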